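\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,nameref,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\operatorname{Poisson}}

\begin{document}
\begin{flushleft}
{\Large\textbf{A logarithmic lower bound for belief-propagation sampling of random SAT formulas, with an application to counting}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Belief-propagation-guided decimation builds a solution of a Boolean formula by setting its variables in a random order. Dias measures its errors by a Kullback--Leibler cost $K$, and proposes that $K$ grows at most logarithmically on random 3-SAT below density $3.86$. We prove that the logarithm cannot be removed. Take random $k$-SAT, $k\ge3$, at any density strictly between $2/(k(k-1))$ and the satisfiability threshold; for 3-SAT the range is $1/3$ to $4.2667\ldots$. On all but any fixed fraction of formulas, undamped warm-started belief propagation has $K=\Omega(\log n)$, whatever its tolerance, sweep limit, clipping and sound propagation rule. Without clipping it has $K=\Omega(n)$. In the same range, with clipping at most $1/n$, the average importance weight is not a fully polynomial approximation of the number of solutions. One of the three lemmas to which Dias reduces the upper bound is false at every positive density below the threshold. The proofs use a result of separate interest: at every density below the threshold, a bounded set of random literals is, in probability, true in a non-vanishing fraction of the solutions.

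\section*{Introduction}\label{sec:intro}

A solution of a formula can be sampled by visiting the variables in a random order and drawing each from its conditional law. Belief-propagation-guided decimation replaces that law by an estimate~\cite{MRS07}. Dias~\cite{Dias} adds up the divergences between the true and estimated laws along the run of a uniform solution, and calls the expected total $K$. A run succeeds with probability at least $2^{-K}$, and $K=O(\log n)$ gives approximate counting within any fixed factor. Dias conjectures that some efficient estimator achieves this on random 3-SAT, and names belief propagation as the candidate below density $3.86$.

How much better could the candidate be? Random formulas look locally like trees, and belief propagation is exact on trees. At low densities one might therefore hope for a bounded cost and a fully polynomial counting scheme. This paper rules out both.

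The obstruction is a cycle of implications $x_1\to x_2\to\dots\to x_1$, which appears once the other literals of its clauses have been set to false. Its literals are all true or all false. Belief propagation counts any bias between these two states once for each trip round the cycle. It thus becomes certain of one state when both have probability close to $1/2$.

That belief propagation overcounts on a single loop is known from Weiss~\cite{Wei00}. Dechter and Mateescu~\cite{DM03} showed that its zero beliefs are sound and observed that its nearly zero beliefs need not be. Dias reports confident errors on timetabling encodings, and predicts heuristically that short cycles cause them in a positive fraction of random formulas. The rigorous negative results we know of for belief propagation on random $k$-SAT need large $k$ and high density: decimation fails above a constant times $2^k/k$~\cite{Coj17}, and the Bethe estimate fails at low temperature near the threshold~\cite{CMR}. We know of no earlier lower bound on $K$ for $k=3$. For large $k$, other algorithms sample almost uniformly up to reconstruction~\cite{GSZ26} and count in fully polynomial time up to condensation~\cite{HLY27}. In those ranges the limitation on counting proved here belongs to the method and not to the problem.

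Our contributions are as follows. Write $\alpha_s$ for the satisfiability threshold and $\alpha_0=2/(k(k-1))$.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{A lower bound on the cost} (Theorem~\ref{thm:main}). For $\alpha_0<\alpha<\alpha_s$, undamped warm-started belief propagation has $K=\Omega(\log n)$ on all but any fixed fraction of formulas, and $K=\Omega(n)$ if it is not clipped. For $0<\alpha<\alpha_s$, no single constant $C$ gives $K\le C\log n$ with high probability. This proves Dias's prediction.
\item \emph{A lower bound for counting} (Theorem~\ref{thm:count}). For $\alpha_0<\alpha<\alpha_s$ and clipping at most $1/n$, averaging $n^C$ importance weights leaves a constant relative error, for every $C$.
\item \emph{A counterexample to a proposed lemma} (Proposition~\ref{prop:L3}). Lemma (L3) of~\cite{Dias} fails for every $0<\alpha<\alpha_s$.
\item \emph{Random literals are not nearly frozen} (Theorem~\ref{thm:tight}). This holds for every $0<\alpha<\alpha_s$, with no assumption of replica symmetry.
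\end{enumerate}

We prove no matching upper bound, and we refute neither Dias's conjecture nor its form for belief propagation. The cycles we use distort the output law but never make a run fail. The constants are very small, so the results say little about formulas of practical size.

Section ``\nameref{sec:cycle}'' shows that a cycle causes an error whatever belief propagation does elsewhere. Section ``\nameref{sec:tight}'' gives the control of the uniform measure needed to isolate cycles inside the giant component. The three sections after it prove (T1)--(T3).

\section*{Belief propagation on an implication cycle}\label{sec:cycle}

Fix $k\ge3$. Let $F$ be a satisfiable $k$-CNF formula on $n$ variables, with $Z$ solutions and uniform law $U$ on them. We recall the trial of~\cite{Dias}. It visits the variables in a uniformly random order $\pi$ and maintains a partial assignment $\rho$. A variable that is unset when visited is a \emph{decision}, and is drawn from an estimate $\hat\mu_v$. A \emph{sound closure}, which is a function of $F$ and $\rho$, may then set values shared by all solutions extending $\rho$. It may abort only if there is no such solution, and must abort if a clause is falsified. We allow every sound closure, efficient or not.

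The \emph{run of} a solution $\sigma$ is the run in which every decision agrees with $\sigma$. Let $P_\pi(\sigma)$ be its probability given $\pi$, and let $\mu_v$ be the law of $v$ under $U$ given the values set before it. In bits,
\[
K(F)=\E_\pi\,\E_{\sigma\sim U}\sum_{\text{decisions }v}\KL(\mu_v\,\|\,\hat\mu_v).
\]
Every term is non-negative, so a lower bound may ignore any of them.

\begin{definition}[Warm-started belief propagation]\label{def:bp}
A clause not yet satisfied by $\rho$ is \emph{active}. For each active clause $a$ and variable $v\in a$, the message $u_{v\to a}$ is a probability that the literal of $v$ in $a$ is false. It starts at $1/2$, and equals $1$ once $v$ is set. Put
\[
W_v(x)=\prod_a\Bigl(1-\prod_{w\in a,\ w\ne v}u_{w\to a}\Bigr),
\]
where $a$ ranges over the active clauses in which the value $x$ falsifies the literal of $v$. To update $u_{v\to a}$, omit the factor of $a$, normalise the two weights, and take the weight of the falsifying value. A \emph{sweep} updates every message of an unset variable once, in place, in a fixed order. Any number of sweeps precede the first decision. At least one follows each decision and its closure; the number may be any function of the run so far. The estimate $\hat\mu_v$ is $W_v$, normalised and clipped to $[\eta,1-\eta]$, where $\eta=\eta(n)\in[0,1/2]$.
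\end{definition}

From now on the estimator is of this form. The algorithm of~\cite{Dias} is the case $\eta=n^{-3}$, with a particular stopping rule for the sweeps.

\begin{definition}[Trap]\label{def:trap}
A \emph{trap} of length $\ell\ge3$ consists of clauses
\[
a_i=(\neg x_i\vee x_{i+1}\vee w_{i,1}\vee\dots\vee w_{i,k-2})\quad(i\in\mathbb Z_\ell),
\qquad b=(x_1\vee y_1\vee\dots\vee y_{k-1})
\]
of $F$, where the $x$, $y$ and $w$ are literals on distinct variables. Its \emph{core} is the set of variables of the $x$ and $y$. Each further clause that meets the core must do so in one variable, and has a chosen literal outside the core. No variable outside the core may occur twice in the clauses that meet it. The \emph{guards} are the chosen literals and the negations of the $w$. Two traps are \emph{disjoint} if the clauses meeting one core share no variable with those meeting the other. A trap is \emph{closed} when its guards are all set to true and its core is unset.
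\end{definition}

In a closed trap the only active clauses on the core are the $a_i$ and $b$. They have $2^{k-1}$ solutions with all $x_i$ true, $2^{k-1}-1$ with all $x_i$ false, and no others. These combine freely with the solutions of the rest of the formula. So each $x_i$ has true marginal in $[3/7,4/7]$, and no sound closure sets a core variable.

The messages at the moment of closing are out of our control, and may be extremely close to $0$ or $1$. The next lemma is uniform in them.

\begin{lemma}[A closed trap is almost always certain]\label{lem:cycle}
Suppose that a trap of length $\ell$ is closed at some point of the run of a solution. For every $L\ge1$, there are at most $C_\ell L$ values of $s\ge0$ such that, after $s$ further sweeps with the trap still closed, the unclipped estimate of some $x_i$ has log-odds in $[-L,L]$. The constant $C_\ell$ depends only on $k$ and $\ell$.
\end{lemma}

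\begin{proof}
Let $\sigma'$ be any solution extending the current partial assignment. By induction over the updates, every message from a variable $v$ gives positive probability to $\sigma'_v$. Indeed, if $\sigma'_v$ falsifies the literal of $v$ in an active clause $a$, then some other variable $w$ satisfies $a$ under $\sigma'$, so $u_{w\to a}<1$ and the factor of $a$ is positive. Hence all messages from the core lie in $(0,1)$.

After one sweep the messages from the $y$ equal $1/2$. Start counting from there, which loses one value of $s$. Put $\lambda=(1-2^{1-k})^{-1}>1$, $\lambda_1=\lambda$, and $\lambda_i=1$ for $i\ne1$. Let $A_i$ be the odds that $x_i$ is true in its message to $a_i$, and $B_i$ the odds that it is false in its message to $a_{i-1}$. The updates are
\begin{equation}\label{eq:rec}
A_i\gets\lambda_i(1+A_{i-1}),\qquad B_i\gets(1+B_{i+1})/\lambda_i,
\end{equation}
and the estimated odds that $x_i$ is true are $\lambda_i(1+A_{i-1})/(1+B_{i+1})$.

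After $s$ sweeps, $A_{i-1}$ is the result of applying some number $d=d(s)$ of consecutive maps in~\eqref{eq:rec} to a starting value $A^0$. Which starting value is used depends only on $d\bmod\ell$. Define $d'(s)$ and $B^0$ in the same way for $B_{i+1}$. A sweep acts on the vector of all these depths by a map that is monotone, commutes with adding a constant, and sends the zero vector to a vector with entries at least $1$. So $d$ and $d'$ increase strictly with $s$.

One trip round the cycle multiplies by $\lambda$ or by $1/\lambda$. Summing the geometric series gives
\[
1+A_{i-1}\asymp\lambda^{d/\ell}(1+A^0),\qquad 1+B_{i+1}\asymp1+\lambda^{-d'/\ell}B^0,
\]
with constants depending only on $k$ and $\ell$. The log-odds are therefore
\[
\frac d\ell\ln\lambda+\ln(1+A^0)-\ln\bigl(1+\lambda^{-d'/\ell}B^0\bigr)+O_\ell(1).
\]
Fix $i$ and the residues of $d$ and $d'$ modulo $\ell$. From one $s$ with these residues to the next, the explicit part grows by at least $(\ln\lambda)/\ell$. So each of the $\ell^3$ choices accounts for $O_\ell(L)$ values of $s$.
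\end{proof}

Generate $\pi$ by giving the variables independent uniform times in $[0,1]$. Fix $\varphi\in(0,1)$. Call a variable \emph{late} if its time exceeds $1-\varphi$, and \emph{early} otherwise. A trap is \emph{armed} if its core is late and its guards are early. Its \emph{entry} is its first core variable in $\pi$. A variable is \emph{isolated} if it occurs in no clause.

\begin{lemma}[Armed traps cause errors]\label{lem:armed}
Fix $j,\ell,\varphi$ and $c_0,\delta>0$. There is $\xi>0$ such that the following holds for large $n$, with $\eta_*=\max\{\eta,e^{-\xi n}\}$. Condition on a set of late variables that contains at least $c_0n$ isolated variables and arms $j$ disjoint traps of length $\ell$. Let $G$ be the set of solutions satisfying all their guards. With probability at least $1-\delta-jk/\ell$ over $\pi$, there is a set $E_\pi\subseteq G$ with
\[
U(E_\pi)\ge\tfrac12(3/7)^j\,U(G)
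\]
and with the following property. In the run of each $\sigma\in E_\pi$, each entry $v$ is a decision on some $x_i$ of a closed trap, and $\hat\mu_v(\sigma_v)\le\eta_*$.
\end{lemma}

\begin{proof}
Fix $\sigma\in G$, one trap, and the times of all variables outside its core. Until the time $T$ of the entry, the run of $\sigma$ coincides with the run in which this core is postponed to the end. The latter does not depend on $T$, and in it the trap is closed from time $1-\varphi$ onwards. Call a later time \emph{mild} if some $x_i$ then has unclipped log-odds in $[-\xi n,\xi n]$.

Each late isolated variable is a decision and triggers a sweep. These variables cut $[1-\varphi,1]$ into gaps, and by Lemma~\ref{lem:cycle} at most $C_\ell\xi n$ gaps contain a mild time. The sum of the squared gap lengths has mean at most $2/(c_0n)$. By Cauchy--Schwarz, the mild times have expected measure at most $(2C_\ell\xi/c_0)^{1/2}$. The time $T$ is independent of them and has density at most $(\ell+k)/\varphi$. So $T$ is mild with probability $O(\sqrt\xi)$.

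Average over $\sigma\in G$, sum over the traps, and apply Markov's inequality. For small $\xi$, with probability at least $1-\delta$ over $\pi$, at most a fraction $\frac12(3/7)^j$ of $G$ has an entry at a mild time.

With probability at least $1-jk/\ell$, every entry is the variable of some $x_i$. Fix such an order and expose $\sigma\sim U$ along it. Membership of $G$ is known by time $1-\varphi$. At each entry, given the past, $\sigma$ takes a value of unclipped estimate at most $1/2$ with probability at least $3/7$. So a fraction at least $(3/7)^j$ of $G$ does this at all $j$ entries. Removing the solutions with a mild entry leaves the required set.
\end{proof}

For $\sigma\in E_\pi$, each entry contributes
\begin{equation}\label{eq:cost}
\KL(\mu_v\,\|\,\hat\mu_v)\ge\tfrac37\log_2(1/\eta_*)-1 .
\end{equation}
The entries are determined by $\pi$. To output an element of $E_\pi$, the trial must draw a value of probability at most $\eta_*$ at each of them. So, when $\eta_*<1/2$,
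\begin{equation}\label{eq:rare}
P_\pi(E_\pi)\le\eta_*^{\,j}.
\end{equation}

\begin{remark}[Convergence does not help]
The recursion for the $A_i$ in~\eqref{eq:rec} has no finite fixed point. At an exact fixed point of belief propagation, every $x_i$ of a closed trap therefore has weight $0$ on the value false. Lemma~\ref{lem:armed} thus also holds, with $\eta_*=\eta$, for estimates read from exact fixed points, provided that they are defined.
\end{remark}

\section*{Random literals are not nearly frozen}\label{sec:tight}

Lemma~\ref{lem:armed} is useful only if $U(G)$ does not vanish. This section shows that it does not, anywhere below the threshold.

Let $F_{n,m}$ consist of $m$ independent uniform clauses, each on $k$ distinct variables, and put $F_n(\alpha)=F_{n,\lfloor\alpha n\rfloor}$. Add clauses one at a time, and let $H_n$ be the first $m$ at which the formula is unsatisfiable. We use two recent results, valid for every $k\ge3$. First, $H_n/n$ converges in probability to a constant $\alpha_s$~\cite{Car26,AV26}, which is $4.2667\ldots$ for $k=3$~\cite{AV26}. Second, $\operatorname{Var}H_n=O(n\log n)$~\cite{OAI26}. By Chebyshev's inequality,
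\begin{equation}\label{eq:unsat}
\Pr[F_n(\alpha)\text{ is unsatisfiable}]=O(n^{-1}\log n)\qquad(\alpha<\alpha_s).
\end{equation}

In the \emph{free model}, all $km$ literals are independent and uniform. Conditioning on no clause repeating a variable gives $F_{n,m}$. This event has probability bounded away from $0$ when $m=O(n)$.

We use the interpolation method~\cite{FL03,BGT13}, applied to $\ln(1+Z)$ as by Abbe and Montanari~\cite{AM14}. Let $Z$ be a sum of weights in $[0,1]$ over the assignments. Add one extra state of weight $1$, in which every literal counts as true. Write $\langle\cdot\rangle$ for the average over independent states drawn in proportion to their weights. Among the literals on a given set of variables, let $Q_i$ be the fraction that are false in each of the first $i$ draws. A \emph{penalty} on a literal multiplies by $e^{-\beta}$ the weight of the assignments that falsify it. Expanding $-\ln(1-x)$, a random free clause and a random penalty on that set of variables lower $\ln(1+Z)$, in expectation, by
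\begin{equation}\label{eq:series}
\sum_{i\ge1}\frac{\langle Q_i^k\rangle}{i}
\qquad\text{and}\qquad
\sum_{i\ge1}\frac{(1-e^{-\beta})^i\langle Q_i\rangle}{i}
\end{equation}
respectively. When the number of clauses or penalties is Poisson, the expectations of these sums are minus the derivatives of $\E\ln(1+Z)$ with respect to its mean.

\begin{lemma}[The entropy is locally Lipschitz]\label{lem:entropy}
Let $m/n\to\alpha\in(0,\alpha_s)$. In the free model the formula is satisfiable with high probability, and $n^{-1}\E\ln(1+Z)$ tends to a limit $f(\alpha)$. The function $f$ is concave in $\alpha^{-1/(k-1)}$, and so is locally Lipschitz on $(0,\alpha_s)$.
\end{lemma}

\begin{proof}
First let the number of clauses be $\Poi(\alpha n)$, and write $f_n(\alpha)=\E\ln(1+Z)$. We claim that the formula is unsatisfiable with probability $O(n^{-\theta})$, where $\theta=1/(4k)$.

The number of clauses that repeat a variable is Poisson with bounded mean. Strengthen each of them to its first literal, which is a uniform unit clause. Then replace the unit clauses one at a time by $\lceil\sqrt n\rceil$ clauses on distinct variables, in the manner of~\cite{AM14}. Suppose that the other constraints are satisfiable, with $q$ variables constant over their solutions. The unit clause destroys satisfiability with probability $q/(2n)\le1/2$. If $q\ge n^{1-\theta}$, each new clause does so with probability $\Omega(n^{-1/4})$, so one of them does with probability above $1/2$. Each replacement therefore lowers the probability of unsatisfiability by at most $n^{-\theta}$. The claim follows from~\eqref{eq:unsat} at density $(\alpha+\alpha_s)/2$.

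Split the variables into parts of sizes $n_1=p_1n$ and $n_2=p_2n$, with $p_1,p_2\ge1/3$. Let $\alpha_1,\alpha_2\in(0,\alpha_s)$ satisfy
\[
\alpha^{-1/(k-1)}=p_1\alpha_1^{-1/(k-1)}+p_2\alpha_2^{-1/(k-1)}.
\]
For $t\in[0,1]$, take $\Poi(t\alpha n)$ clauses on all the variables and $\Poi((1-t)\alpha_rn_r)$ clauses on part $r$, for $r=1,2$. Let $Q_{i,r}$ be $Q_i$ computed on part $r$. H\"older's inequality gives
\[
\alpha\,(p_1Q_{i,1}+p_2Q_{i,2})^k\le p_1\alpha_1Q_{i,1}^k+p_2\alpha_2Q_{i,2}^k .
\]
By~\eqref{eq:series}, $\E\ln(1+Z)$ is non-decreasing in $t$. At $t=0$ we have $Z=Z_1Z_2$, and $2(1+Z_1Z_2)\ge(1+Z_1)(1+Z_2)$ when both parts are satisfiable. Hence
\[
f_n(\alpha)\ge f_{n_1}(\alpha_1)+f_{n_2}(\alpha_2)-O(n^{1-\theta}).
\]
Take $\alpha_1=\alpha_2=\alpha$. By a theorem of de Bruijn and Erd\H{o}s~\cite{dBE52}, superadditivity with such an error, for $1/2\le n_1/n_2\le2$, implies that $f_n(\alpha)/n$ converges. Next take $n_1=n_2$. This shows that the limit is midpoint concave in $\alpha^{-1/(k-1)}$. It is monotone, so it is concave. Monotonicity in the number of clauses and continuity of $f$ carry the conclusions over to a fixed $m$.
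\end{proof}

Lemma~\ref{lem:entropy} bounds the average effect of linearly many constraints. We need the effect of a few constraints at one prescribed $m$. The link is that the formula already contains linearly many strong penalties, in the form of pendant clauses.

\begin{theorem}[No asymptotic freezing]\label{thm:tight}
Let $m/n\to\alpha\in(0,\alpha_s)$, $j\ge1$ and $\delta>0$. There is $c>0$ such that, for any $j$ literals on distinct variables chosen in advance, with probability at least $1-\delta-o(1)$ the formula $F_{n,m}$ is satisfiable and
\[
U(\text{all $j$ literals are true})\ge c .
\]
\end{theorem}

\begin{proof}
Since $\delta$ is arbitrary, it suffices to treat a formula $F$ from the free model. We choose $\epsilon,\nu>0$ small and then an integer $M$ large. Write $\Psi$ for $\E\ln(1+Z)$.

\emph{Stars.} Let $V_2$ be a fixed set of $\lfloor\nu n\rfloor$ variables and $V_1$ its complement. A clause is \emph{outer} if it meets $V_2$, and \emph{inner} otherwise. Take $\nu$ so small that a clause is inner with probability at least $3/4$, and that with high probability at least $3n/4$ variables of $V_1$ lie in no outer clause.

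A \emph{star} is a connected component of the outer clauses of the following form. It has $M$ clauses, which share one literal on $V_1$, its \emph{centre}. Their other $M(k-1)$ literals, its \emph{leaves}, are on distinct variables of $V_2$. By the law of large numbers for small tree components, the number $S$ of stars satisfies $S/n\to\kappa$ in probability, where $0<\kappa\le\alpha/M$.

Summing over its leaves, a star acts as a penalty on its centre, with $\beta=-M\ln(1-2^{1-k})$. Let $F^-$ be $F$ without the clauses of its stars, on the same variables. Let $D(\sigma)$ be the number of false centres. If $F$ is satisfiable, then $Z(F^-)/Z(F)=\E_{\sigma\sim U}\,e^{\beta D(\sigma)}$. Set $D=0$ otherwise. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\beta\,\E D\le\Psi(F^-)-\Psi(F)+\ln2,
\end{equation}
where the expectation is over $F$ and $\sigma\sim U$.

\emph{Few centres are false.} Put $\gamma=2\kappa$ and $\gamma'=\gamma\epsilon^{1-k}$. Take $M$ so large that $2\gamma'\le\alpha/2$. Let $R$ consist of the inner clauses among the last $\lfloor2\gamma'n\rfloor$ clauses of $F$, and put $F_0=F^-\setminus R$. Condition on everything except the literals of $R$ and the identities of the centres. The clauses of $R$ are then independent and uniform on $V_1$. The centres have uniform signs, and are sampled without replacement from the variables of $V_1$ that lie in no outer clause of $F_0$.

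By the choice of $\nu$, there are couplings under which, with high probability, $R$ contains $\Poi(\gamma'n)$ random clauses on $V_1$, and the centres are contained in a list of $\Poi(\gamma n)$ random literals on $V_1$. Since $Q\le\epsilon+\epsilon^{1-k}Q^k$, the second sum in~\eqref{eq:series} is at most $\epsilon\beta$ plus $\epsilon^{1-k}$ times the first. Interpolating between the clauses and the penalties gives the middle step of
\begin{align*}
\Psi(F^-)&\le\Psi\bigl(F_0\text{ with }\Poi(\gamma'n)\text{ clauses on }V_1\bigr)+o(n)\\
&\le\Psi\bigl(F_0\text{ with }\Poi(\gamma n)\text{ penalties on }V_1\bigr)+\epsilon\beta\gamma n+o(n)\\
&\le\Psi(F\setminus R)+\epsilon\beta\gamma n+o(n).
\end{align*}
The formula $F\setminus R$ contains the first $m-\lfloor2\gamma'n\rfloor$ clauses of $F$. Let $\Lambda$ be a Lipschitz constant of $f$ on $[\alpha/2,\alpha]$. Lemma~\ref{lem:entropy} gives $\Psi(F\setminus R)\le\Psi(F)+2\Lambda\gamma'n+o(n)$. Take $M$ so large that also $2\Lambda\epsilon^{1-k}\le\epsilon\beta$. Then~\eqref{eq:jensen} yields
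\[
\E D\le(4\epsilon+o(1))\,\kappa n .
\]

\emph{Removing $j$ stars.} For an ordered tuple of $j$ distinct stars, consider the $U$-probability that one of their centres is false, taken to be $1$ if $F$ is unsatisfiable. Since $S/n$ is bounded and tends to $\kappa$, the sum of this probability over all tuples has mean at most $(4j\epsilon+o(1))(\kappa n)^j$. The number of tuples has mean $(1+o(1))(\kappa n)^j$. All placements of $j$ stars are equivalent by symmetry. So, conditionally on one specified placement, the probability has mean at most $4j\epsilon+o(1)$. By Markov's inequality, it is at most $1/2$ with conditional probability at least $1-8j\epsilon-o(1)$.

Let $F'$ be $F$ with these $j$ stars and their leaves deleted. Deleting $j$ penalties changes probabilities by a factor of at most $e^{j\beta}$. So on the event just described, the $j$ centres are all true in a fraction at least $c=e^{-j\beta}/2$ of the solutions of $F'$.

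The formula $F'$ is a free formula with $n-jM(k-1)$ variables and $m-jM$ clauses, conditioned on no outer clause containing the variable of a specified centre. This condition fails with probability at most $k^2\alpha j\nu+o(1)$. For the unconditioned formula, the conclusion therefore fails with probability at most $8j\epsilon+k^2\alpha j\nu+o(1)$. Choose $\epsilon$ and $\nu$ to make this at most $\delta+o(1)$. Finally, apply the argument with $n+jM(k-1)$ and $m+jM$ in place of $n$ and $m$.
\end{proof}

\section*{A lower bound on the cost}\label{sec:cost}

From here on $F=F_n(\alpha)$ with $0<\alpha<\alpha_s$. Conditioning on satisfiability changes probabilities by $o(1)$. With high probability $F$ has $(e^{-k\alpha}+o(1))n$ isolated variables, and a fraction $\varphi+o(1)$ of them are late. So the hypothesis on them in Lemma~\ref{lem:armed} holds.

\begin{lemma}[Traps are plentiful]\label{lem:exist}
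Let $\alpha_0<\alpha<\alpha_s$, $j\ge1$ and $\delta>0$. For every sufficiently large $\ell$ there is $c>0$ such that, with probability at least $1-\delta-o(1)$, $F$ has $j$ disjoint traps of length $\ell$ with at most $1/c$ guards and with $U(G)\ge c$. If $k=3$, $\alpha\ge3$ and $\varphi=\sqrt{0.12/\alpha}$, the traps may also be required to be armed, with the probability taken over $F$ and the set of late variables.
\end{lemma}

\begin{proof}
We use the standard description of short cycles given by the method of moments. For fixed $\ell$, the number of cycles through $\ell$ clauses is asymptotically Poisson with mean $(k(k-1)\alpha)^\ell/(2\ell)$. With high probability they are far apart. To any fixed depth, their surroundings are asymptotically independent trees, with $\Poi(k\alpha)$ further clauses at each variable and uniform signs.

A cycle has the form $a_1,\dots,a_\ell$ if each of its $\ell$ linking variables has opposite signs in its two clauses, which has probability $2^{-\ell}$. Any further clause at a linking variable can serve as $b$, after reversing the cycle and negating the $x_i$ if necessary. So the number of cycles that yield a trap is asymptotically Poisson with mean
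\[
(1-e^{-k\alpha\ell})\,(\alpha/\alpha_0)^\ell/(2\ell),
\]
which tends to infinity with $\ell$.

For armed traps with $k=3$, require the $x_i$ to be late and the $w_{i,1}$ early. At each variable, the number of further clauses whose other two variables are late is $\Poi(3\alpha\varphi^2)$. Require exactly one such clause on the linking variables, take it as $b$, and require none at $y_1$ or $y_2$. Every remaining clause on the core then has an early literal, which we choose as its guard. The Poisson mean becomes a positive constant times $g^\ell$. Since $3\alpha\varphi^2=0.36$ and $\varphi\le0.2$,
\[
g=3\alpha\varphi(1-\varphi)e^{-3\alpha\varphi^2}\ge1.44\,e^{-0.36}>1 .
\]

In either case, for large $\ell$ and then a large constant $\Delta$, with probability at least $1-\delta/2-o(1)$ there are $j$ disjoint traps of the required kind whose cores meet at most $\Delta$ clauses.

It remains to bound $U(G)$. The clauses meeting a core form a connected graph with one cycle. So the expected number of $j$-tuples of disjoint traps whose cores meet at most $\Delta$ clauses is bounded. Condition on one placement of such a tuple, including all clauses that meet its cores. The other clauses form a formula $F'$ with law $F_{n-O(1),\,\lfloor\alpha n\rfloor-O(1)}$ on the variables outside the cores. Every solution of $F'$ that satisfies the guards extends to a solution of $F$. Hence
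\[
U(G)\ge2^{-j(\ell+k-1)}\,U_{F'}(\text{all guards are true}).
\]
By Theorem~\ref{thm:tight}, for small $c$ the expected number of tuples with $U(G)<c$ is at most $\delta/2+o(1)$.
\end{proof}

The cost~\eqref{eq:cost} falls if $\eta$ is raised. But clipping has a cost of its own, whatever the estimator.

\begin{lemma}[Heavy clipping is expensive]\label{lem:clip}
For $0<\alpha<\alpha_s$ there is $c_1>0$ such that, with high probability, every estimator with values in $[n^{-c_1},1-n^{-c_1}]$ has $K(F)\ge\sqrt n$.
\end{lemma}

\begin{proof}
Put $L=\lceil c_1\log_2n\rceil+1$. Consider the tree formula with clauses $\neg x_i\vee x_{i+1}$ and $\neg x_i\vee y_i$ for $1\le i\le L$, each padded with $k-2$ literals on new variables. It has bounded degree and size $O(L)$, so it has $e^{O(L)}$ automorphisms. Counting placements shows that $F$ has at least $ne^{-O(L)}$ components of this shape in expectation. Changing one clause changes their number by $O(1)$. For small $c_1$, the bounded-differences inequality gives at least half the expected number with high probability.

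Fix one such component. With probability $e^{-O(L)}$, $\sigma$ falsifies all its padding literals, and $\pi$ visits first the padding, then $x_1$, then the rest of the component. Making $x_1$ true now leaves exactly one completion of the component, while making it false leaves at least $2^L$. So $x_1$ is a decision, with true probability $p\le n^{-c_1}/2$ and estimated probability $q\ge n^{-c_1}$. It costs at least $(q-p)^2/(2q)\ge n^{-c_1}/8$. Summing over the components gives $K(F)\ge n^{1-O(c_1)}$.
\end{proof}

\begin{theorem}[The logarithm is necessary]\label{thm:main}
Let $k\ge3$. Take any sound closure and any warm-started belief propagation (Definition~\ref{def:bp}), and put
\[
h_n=\log_2n+\min\{n,\ \log_2(1/\eta)\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\alpha_0<\alpha<\alpha_s$, then for every $\delta>0$ there is $c>0$ with $\Pr[K(F)\ge c\,h_n]\ge1-\delta-o(1)$.
\item If $0<\alpha<\alpha_s$, then $\liminf_n\Pr[K(F)\ge C\,h_n]>0$ for every $C$.
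\end{enumerate}
\end{theorem}

\begin{proof}
For those $n$ with $\eta\ge n^{-c_1}$ we have $h_n=O(\log n)$, and Lemma~\ref{lem:clip} gives both parts. For the other $n$, the right side of~\eqref{eq:cost} is $\Omega(h_n)$.

(a) Take one trap from Lemma~\ref{lem:exist}, with $\ell\ge4k$, and put $\varphi=1/2$. The trap has bounded size, so it is armed with probability bounded away from $0$. Apply Lemma~\ref{lem:armed} with $j=1$ and with $1/4$ as its $\delta$. For at least half of the orders that arm the trap, up to $o(1)$, the mass $U(E_\pi)$ is bounded away from $0$. By~\eqref{eq:cost}, the entry contributes $\Omega(h_n)$ to $K(F)$.

(b) Consider the components of $F$ that consist only of the clauses $a_i$ and $b$ of a trap of length $4k$. Their number is asymptotically Poisson with positive mean. For each of them, $U(G)$ is at least a constant that depends only on $k$. By the argument of (a), each contributes at least $c_2h_n$, with $c_2>0$ independent of their number. With probability bounded away from $0$ there are more than $C/c_2$ of them.
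\end{proof}

For $k=3$ and $1/3<\alpha<\alpha_s$, Dias's hypothesis for belief propagation can therefore hold only with $K$ of order exactly $\log n$, in probability. At $\eta=0$ the cost is at least linear.

\section*{From sampling to counting}\label{sec:count}

The estimate $\hat Z$ of~\cite{Dias} is the average over $N$ trials of $1/P_\pi(\sigma)$, where $\sigma$ is the output and a failed trial contributes $0$. If $K=O(\log n)$, then $n^{O(1/\epsilon^2)}$ trials suffice for relative error $\epsilon$. We show that for belief propagation the exponent must grow as $\epsilon\to0$. As in the lower bound of Chatterjee and Diaconis~\cite{CD18}, the reason is a set of solutions that the trials miss.

\begin{theorem}[No fixed polynomial number of trials suffices]\label{thm:count}
Let $k\ge3$ and $\alpha_0<\alpha<\alpha_s$. Take any sound closure and any warm-started belief propagation with $\eta\le1/n$. For all $C,\delta>0$ there is $\epsilon>0$ with the following property. If $N\to\infty$ and $N\le n^C$, then with probability at least $1-\delta-o(1)$ over $F$, the estimate from $N$ independent trials has
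\[
\Pr\bigl[\,|\hat Z/Z-1|\le\epsilon\,\bigr]<1/2 .
\]
For $k=3$ and $3\le\alpha<\alpha_s$, the same holds when the $N$ trials share one random order.
\end{theorem}

\begin{proof}
Fix an integer $j>C$, and take $j$ traps from Lemma~\ref{lem:exist} with $\ell\ge4jk$. Put $E_\pi=\emptyset$ for the orders to which Lemma~\ref{lem:armed} gives no set. As in the last proof, $\E_\pi U(E_\pi)\ge c$ for a constant $c\in(0,1)$.

Write $\hat Z/Z=\sum_{i\le N}X_i$, where $X_i=U(\sigma)/(NP_\pi(\sigma))$ if trial $i$ outputs $\sigma$, and $X_i=0$ if it fails. Then $N\,\E X_1\le1$. Put $\gamma=c^2/100$. Split according to whether the output lies in $E_\pi$. By~\eqref{eq:rare},
\begin{equation}\label{eq:missing}
N\,\E[X_1;\,X_1\le\gamma]\le1-c+\gamma Nn^{-j}=1-c+o(1).
\end{equation}

The terms larger than $\gamma$ could make up this deficit, but not reliably. Their number $J$ is binomial with mean at most $1/\gamma$. Generate the sum as $\sum_{i\le J}Y_i+\sum_{J<i\le N}Y_i'$. Here $Y_i$ and $Y_i'$ have the laws of $X_1$ given $X_1>\gamma$ and given $X_1\le\gamma$, and all these variables and $J$ are independent. Put $X'=\sum_{i\le N}Y_i'$. Since $\E\sum_{i\le J}Y_i'=O(1/N)$, the sum differs from $X'+\sum_{i\le J}Y_i$ by $o(1)$ in probability.

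Given $X'$ and the $Y_i$, at most one value of $J$ brings the latter expression within $\gamma/2$ of $1$. By the Poisson approximation, each value $J\ge1$ has probability at most $1/e+o(1)$. The value $J=0$ works only if $X'\ge1-c/2$. By~\eqref{eq:missing}, $X'$ has mean at most $1-c+o(1)$ and variance at most $\gamma$, so this has probability at most $4\gamma/c^2+o(1)$. With $\epsilon=\gamma/4$ we obtain
\[
\Pr\bigl[\,|\hat Z/Z-1|\le\epsilon\,\bigr]\le1/e+0.04+o(1)<0.41 .
\]

For a shared order, use the armed traps of Lemma~\ref{lem:exist}. Take $\ell$ large and the error probabilities in Lemmas~\ref{lem:armed} and~\ref{lem:exist} small. Then, for some $c>0$, we have $U(E_\pi)\ge c$ with probability at least $1-\delta/20-o(1)$ over $F$ and $\pi$. By Markov's inequality, for a fraction $1-\delta-o(1)$ of the formulas this holds for at least $95\%$ of the orders. Given such an order, the argument above applies unchanged. The total probability is at most $0.41+0.05<1/2$.
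\end{proof}

The shared order is the form used in~\cite{Dias}. The range $3\le\alpha<\alpha_s$ includes all the densities between $3.003$ and the threshold, which are the target there.

\section*{The third lemma of the reduction}\label{sec:L3}

Dias derives $K=O(\log n)$, for $k=3$ and $\eta=n^{-3}$, from three unproved lemmas. Fix constants $r_0$ and $\ell_0$. A \emph{defect} is a variable within distance $r_0$ of a cycle of length at most $\ell_0$ in the factor graph. Let $\tilde\mu_v$ be the belief-propagation estimate at $v$ computed from the exact marginals of its neighbours, taken in the residual formula without $v$ and its clauses. The third lemma, (L3), compares $\tilde\mu_v$ with $\hat\mu_v$. Summed over the run and combined with the entropy budget proved in~\cite{Dias}, it implies
\begin{equation}\label{eq:L3}
\E\sum_{\text{decisions $v$ that are not defects}}\KL(\tilde\mu_v\,\|\,\hat\mu_v)=O(1).
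\end{equation}

\begin{proposition}[(L3) is false]\label{prop:L3}
Let $k=3$, $\eta=n^{-3}$ and $0<\alpha<\alpha_s$. For all constants $r_0$ and $\ell_0$, the left side of~\eqref{eq:L3} is $\Omega(\log n)$.
\end{proposition}

\begin{proof}
Take $\ell>\max\{\ell_0,12\}$. With probability bounded away from $0$, the clauses $a_i$ and $b$ of a trap of length $\ell$ form a whole component of $F$. That component contains no defect. By Lemma~\ref{lem:armed}, with probability bounded away from $0$ over $\pi$ and $\sigma$, its entry $v$ is decided while the trap is closed, and $\hat\mu_v$ gives probability $n^{-3}$ to one value.

Both values of $v$ extend to solutions. So each is compatible with a configuration of its at most four unset neighbours in which every neighbour's value has positive marginal. A positive marginal on the core is at least $2^{-(\ell+2)}$. Hence $\tilde\mu_v$ gives each value probability at least $p=2^{-4(\ell+2)-1}$, and $\KL(\tilde\mu_v\|\hat\mu_v)\ge3p\log_2n-1$.
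\end{proof}

\section*{Conclusion and future work}\label{sec:future}

\emph{Findings.} From density $2/(k(k-1))$ up to the satisfiability threshold, undamped warm-started belief propagation has at least logarithmic cost on all but any fixed fraction of random formulas. Light clipping pays on implication cycles, and heavy clipping pays on strongly biased variables. A stronger closure does not help, because no variable of a closed trap is frozen. With clipping at most $1/n$, the same cycles hide a constant fraction of the solutions from any fixed polynomial number of trials, in the sense of Theorem~\ref{thm:count}.

\emph{Further work on the upper bound.} The bound $K=O(\log n)$ below $3.86$ is left open. By Proposition~\ref{prop:L3}, a proof cannot charge the logarithm only to cycles below a fixed length. It has to bound the contribution of implication cycles of every length.

\emph{Further work on the estimator.} The literals of a closed trap are equivalent, and an estimator could merge equivalent literals before passing messages. That removes the obstruction used here. Whether it makes $K$ bounded for random 3-SAT at densities above $3$ is a question our argument does not answer.

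\end{document}
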